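# Blind identifiability by joint diagonalization: a proof without eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of the identifiability theorem behind the JADE algorithm of Cardoso and Souloumiac. Independent complex sources with finite fourth moments, at most one of them with zero kurtosis, are mixed by a matrix of full column rank and observed in independent Gaussian noise. The theorem says that, after whitening, joint diagonalization of the exact fourth-order cumulant slices recovers the mixing matrix up to the order and phases of its columns.

The key step is to replace two observations inside a cumulant by two sources, which leaves a single product. The proof is then one chain of four equivalences. It separates no eigenvalues and never evaluates the criterion at its maximum. It applies unchanged to every finite family with the same span as the slices, including the eigenmatrices used by JADE.

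## 1 Introduction

This note concerns the reason why joint diagonalization identifies a linear mixture. We start from the narrow-band model, in which $m$ sensors observe $n$ sources:

$$x = As+\nu. \tag{1}$$

Here $A$ is an unknown complex $m\times n$ matrix, $s$ has independent coordinates and $\nu$ is noise. Whitening reduces the search for $A$ to the search for a unitary matrix $U$. Cardoso and Souloumiac [1] find $U$ by making a family of cumulant matrices as diagonal as possible. Their main theoretical result [1, Prop. 2] is that every optimizer equals $U$, up to permutation and phases, if at most one source has zero kurtosis.

The earlier proofs known to us follow one of two routes: they distinguish the sources by eigenvalues, or they compute the criterion and examine the equality case of a bound on it. Both steps can be avoided. If $e=Gs$ is the signal part of a trial separation and $\kappa_p$ is the kurtosis of source $p$, then

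$$\operatorname{Cum}(e_i,e_j^*,s_p,s_p^*)=\kappa_p\,g_{ip}\,g_{jp}^*.$$

Diagonalizing the cumulant matrices amounts to cancelling these numbers for $i\ne j$. A source with nonzero kurtosis therefore cannot reach two outputs.

Section 2 fixes the assumptions. Section 3 reviews the two earlier routes and states the results. Section 4 compares the arguments and credits related ideas. Complete proofs are in the appendix; they use no result of [1].

## 2 The identification problem

### 2.1 Notation and assumptions

A star denotes complex conjugation, $H$ conjugate transposition and $\|\cdot\|$ the Frobenius norm. A *phase permutation* is a matrix with exactly one nonzero entry, of modulus one, in each row and column. Following [1], $V$ is *essentially equal* to $U$ if $V=UP$ for a phase permutation $P$.

Throughout, the sources have unit variance and finite fourth moments. The noise is Gaussian, possibly zero, and independent of the sources. These are also the conditions under which [1] derives its cumulant matrices. Circularity is not assumed, and all cumulants are exact rather than estimated. The kurtosis of source $p$ is $\kappa_p=\operatorname{Cum}(s_p,s_p^*,s_p,s_p^*)$. We keep the labels of [1]:

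**H1:** $\kappa_p=0$ for at most one $p$.

**H2:** $A$ has rank $n$.

**H3:** $s_1,\dots,s_n$ are independent.

### 2.2 Reduction to a unitary mixture

By H2 there is an $n\times m$ matrix $W$ with $WAA^HW^H=I$. For any such $W$, the matrix $U=WA$ is unitary, and the whitened observation is $z=Wx=Us+W\nu$.

The cumulant of four complex random variables is, after centering them,

$$\operatorname{Cum}(a,b,c,d)=E[abcd]-E[ab]E[cd]-E[ac]E[bd]-E[ad]E[bc].$$

We use only its textbook properties. It is symmetric and linear in each argument. It vanishes when the arguments are jointly Gaussian, or when they split into two nonempty independent groups. In particular, the noise contributes nothing to the fourth-order cumulants of $z$, so from now on we take

$$z=Us. \tag{2}$$

Also, by H3,

$$\operatorname{Cum}(s_a,s_b^*,s_p,s_q^*)=\begin{cases}\kappa_p&\text{if }a=b=p=q,\\0&\text{otherwise.}\end{cases} \tag{3}$$

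### 2.3 The criterion

The *parallel set* $\mathcal N^p$ is the family of the $n^2$ slices $N_{kl}$ defined by

$$(N_{kl})_{ij}=\operatorname{Cum}(z_i,z_j^*,z_k,z_l^*).$$

A *joint diagonalizer* of a finite family $\mathcal N$ of $n\times n$ matrices is a unitary $V$ that maximizes

$$C(V,\mathcal N)=\sum_{N\in\mathcal N}\sum_i\bigl|(V^HNV)_{ii}\bigr|^2.$$

To a unitary $V$ we attach

$$G=V^HU,\qquad e=V^Hz=Gs.$$

Then $V$ is essentially equal to $U$ exactly when $G$ is a phase permutation. By multilinearity,

$$(V^HN_{kl}V)_{ij}=\operatorname{Cum}(e_i,e_j^*,z_k,z_l^*). \tag{4}$$

## 3 Identifying the unitary factor

### 3.1 Proofs based on separating eigenvalues

The proof in [1] first obtains the eigendecomposition of every linear combination of slices. It states without proof that a maximizer diagonalizes them all. It then builds a combination with eigenvalues $1,\dots,n$, using the reciprocals of the kurtoses, and invokes uniqueness of the eigenvectors of a matrix with simple spectrum. The construction is modified when a kurtosis vanishes.

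Belouchrani et al. [2] give a general uniqueness theorem of this kind, which requires each pair of common eigenvectors to be separated by the eigenvalues of some member of the family. Mesters and Zwiernik [3, Thm. 5.3] give a short argument for exact diagonalization of real tensors. There the eigenvalues to be separated are those of a Hessian, viewed as polynomials.

### 3.2 Proofs based on evaluating a contrast

The second route comes from Comon's contrast functions [4]. For criteria of the JADE type, see Moreau [5] and, for real signals, Miettinen et al. [6]. In our notation, the shortest form we know of this route is

$$C(V,\mathcal N^p)=\sum_{i,p,q}\bigl|\operatorname{Cum}(e_i,e_i^*,s_p,s_q^*)\bigr|^2=\sum_p\kappa_p^2\sum_i|g_{ip}|^4\le\sum_p\kappa_p^2. \tag{5}$$

One shows that the criterion is unchanged by passing to source coordinates, evaluates it there, and bounds the sums of fourth powers. One then determines the equality case and deals with the column of zero kurtosis.

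### 3.3 Substituting the sources

Our argument only asks which entries in (4) vanish. The answer is unaffected by an invertible linear change of the last two arguments, so we may put $s$ in place of $z$. For the same reason, only the span of the slices matters.

**Proposition 1.** *Assume H1–3 in the setting of section 2.1. Let $\mathcal N$ be $\mathcal N^p$, or any finite family with the same complex linear span. A unitary matrix is a joint diagonalizer of $\mathcal N$ if and only if it is essentially equal to $U$.*

The "only if" statement for $\mathcal N=\mathcal N^p$ is [1, Prop. 2].

### 3.4 Eigenmatrices and the cumulant criterion

JADE works with a smaller family. Define a linear map on $n\times n$ matrices by

$$Q(M)=\sum_{k,l}m_{lk}N_{kl}.$$

Its coefficient in row $(i,j)$ and column $(l,k)$ is $\operatorname{Cum}(z_i,z_j^*,z_k,z_l^*)$. Exchanging row and column conjugates this number, so $Q$ is Hermitian. Choose any orthonormal basis of eigenmatrices $M_r$, with real eigenvalues ordered by $|\lambda_1|\ge\dots\ge|\lambda_{n^2}|$. The *eigen-set* is the family $\mathcal N^e=(\lambda_rM_r)_{r\le n}$.

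**Proposition 2.** *Under H2–3, $\lambda_r=0$ for $r>n$, and $\mathcal N^e$ has the same span as $\mathcal N^p$. If H1 also holds, the joint diagonalizers of $\mathcal N^e$ are exactly the matrices essentially equal to $U$.*

Identifiability for JADE thus needs no comparison between the values of different criteria. For completeness we also recover those comparisons [1, Props. 1 and 4], which involve

$$c(V)=\sum_{i,k,l}\bigl|\operatorname{Cum}(e_i,e_i^*,e_k,e_l^*)\bigr|^2.$$

**Proposition 3.** *Under H2–3, $c(V)=C(V,\mathcal N^p)=C(V,\mathcal N^e)$ for every unitary $V$.*

Under H1–3, the maximizers of $c$ are therefore also the matrices essentially equal to $U$.

## 4 Discussion

### 4.1 What is simplified

Compared with section 3.1, the proof of Proposition 1 needs no eigendecomposition of the slices, no auxiliary matrix with distinct eigenvalues and no uniqueness theorem for eigenvectors. Existence and uniqueness of an exact diagonalizer come from the same chain, read in its two directions. Zero kurtosis is not a separate case: H1 enters only through the fact that a vanishing sum cannot have exactly one nonzero term.

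Compared with section 3.2, the invariance of the criterion is replaced by the linear relation $s=U^Hz$. The evaluation of the criterion, the fourth-power inequality and its equality case all disappear. The only norm computation left is the splitting (6) into diagonal and off-diagonal parts.

For the parallel set alone, (5) is already brief, and the saving lies more in the ingredients than in the length. The saving is larger for the eigen-set, which the contrast route reaches through a further identity such as Proposition 3. For a general spanning family, such as unequally weighted slices, formula (5) no longer holds, whereas the present proof is unchanged.

### 4.2 Related ideas

The theorem, the criteria and the eigen-set are due to Cardoso and Souloumiac [1], who also pass from the slices to their span. Our proof of Proposition 3 condenses their Parseval argument. Identity (6) is standard for Jacobi methods; see for instance [7, Sec. 5].

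The relation $g_{ip}g_{jp}^*=0$ is a fourth-order counterpart of the conclusion of the Darmois–Skitovich theorem. Comon [4] used that theorem for identifiability under full independence of the outputs, and Theis [8] replaced it by a Hessian argument. Rank-one matrices in the range of the cumulant operator are exploited in [9]. The observation that a diagonal rank-one matrix has a single nonzero entry is used by Wu [10, Prop. 25] for families of real covariance matrices.

We claim none of these devices as new. The contribution is the reduction of the complex JADE theorem to the single chain in the appendix.

## Conclusion

For a full-rank mixture of independent sources in independent Gaussian noise, with at most one zero kurtosis, identifiability from exact fourth-order cumulants follows from one substitution in a multilinear form. The fourth-order cumulants prevent each source of nonzero kurtosis from reaching two outputs, and unitarity does the same for the remaining source.

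## Appendix: Proofs

**Proof of Proposition 1.** Let $V$ be unitary and fix $i\ne j$. Then

$$
\begin{aligned}
(V^HNV)_{ij}=0\ \text{ for all }N\in\mathcal N
&\overset{1}{\iff}\operatorname{Cum}(e_i,e_j^*,z_k,z_l^*)=0\ \text{ for all }k,l\\
&\overset{2}{\iff}\operatorname{Cum}(e_i,e_j^*,s_p,s_q^*)=0\ \text{ for all }p,q\\
&\overset{3}{\iff}\kappa_p\,g_{ip}\,g_{jp}^*=0\ \text{ for all }p\\
&\overset{4}{\iff}g_{ip}\,g_{jp}^*=0\ \text{ for all }p.
\end{aligned}
$$

Step 1 is (4), since $\mathcal N$ and $\mathcal N^p$ have the same span. Step 2 is multilinearity, with $s=U^Hz$ in one direction and $z=Us$ in the other. Step 3 follows on inserting $e=Gs$ and using (3). In step 4, H1 leaves at most one of the products $g_{ip}g_{jp}^*$ nonzero, and their sum is $(GG^H)_{ij}=0$, so they all vanish. The converse of step 4 is immediate.

The last condition holds for all $i\ne j$ exactly when no column of $G$ has two nonzero entries. As $G$ is unitary, this means that $G$ is a phase permutation. Finally, $\|V^HNV\|=\|N\|$ gives

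$$C(V,\mathcal N)=\sum_{N\in\mathcal N}\|N\|^2-\sum_{N\in\mathcal N}\sum_{i\ne j}\bigl|(V^HNV)_{ij}\bigr|^2. \tag{6}$$

The first sum does not depend on $V$. The second is nonnegative and, by the chain, vanishes exactly when $V$ is essentially equal to $U$. These matrices are therefore the maximizers. ∎

**Proof of Proposition 2.** Take $\mathcal N=\mathcal N^p$ and $V=U$, so that $G=I$. Steps 1–3 above, which do not use H1, show that $U$ diagonalizes every slice. The span of the slices, which is the range of $Q$, thus has dimension at most $n$. The nonzero matrices $\lambda_rM_r$ form a basis of this range. Hence there are at most $n$ of them, and they all belong to $\mathcal N^e$. Under H1, Proposition 1 applies. ∎

**Proof of Proposition 3.** Let $v_i$ be column $i$ of $V$ and put $K_i=Q(v_iv_i^H)$. By symmetry and multilinearity,

$$(K_i)_{kl}=\operatorname{Cum}(e_i,e_i^*,z_k,z_l^*),\qquad (V^HK_iV)_{kl}=\operatorname{Cum}(e_i,e_i^*,e_k,e_l^*).$$

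Together with (4), this gives

$$c(V)=\sum_i\|V^HK_iV\|^2=\sum_i\|K_i\|^2=C(V,\mathcal N^p).$$

The coefficient of $v_iv_i^H$ on the basis element $M_r$ is $\operatorname{Tr}(v_iv_i^HM_r^H)=(v_i^HM_rv_i)^*$. Therefore

$$\|K_i\|^2=\sum_r\lambda_r^2\,|v_i^HM_rv_i|^2.$$

By Proposition 2 only the terms with $r\le n$ contribute, and summing over $i$ gives $C(V,\mathcal N^e)$. ∎
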